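# Resampling along the ancestry tree: a path storage bound for every model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter with $N$ particles and time horizon $T$ can store its paths as a tree, from which states without living descendants are removed. We give a resampling scheme of linear cost under which this tree has at most $T+2N\log N+8N$ nodes in expectation, while the unnormalised estimators have exactly the same means and covariances as under multinomial resampling. The model need not be Markovian or mixing, and its weights need not be bounded. For $T\ge N$, in the worst case over models, every unbiased particle approximation with nonnegative weights and no larger variances needs $T+N\log N-N$ nodes in expectation. For strongly mixing Markov models with bounded weights, a variant has expected storage $T+O(N)$ and a mean squared filtering error of order $1/N$, uniformly in time. Another variant gives a conditional particle filter with expected storage $O(T+N\log N)$ for every model and reference path.

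## 1 Introduction

Take a hidden process with $X_0\sim\mu$ and, for $t=1,\dots,T$,
$$X_t\mid X_{0:t-1}=x_{0:t-1}\ \sim\ f_t(\cdot\mid x_{0:t-1}).$$
Let $g_t(x_{0:t})\in(0,\infty)$ be the likelihood of the observation $y_t$. State-space models are the case where $f_t$ and $g_t$ involve only the latest state, and any Feynman–Kac model with positive potentials fits this form (Del Moral 2004). Let $Q_t$ be the kernel that extends a path by $f_t$ and multiplies by $g_t$, and put $\gamma_t=\mu Q_1\cdots Q_t$. The marginal likelihood $Z_t=\gamma_t(1)$ is assumed finite, and $\pi_t=\gamma_t/Z_t$ is the posterior law of the path. Algorithm 1 is the particle filter of Gordon et al. (1993), with the resampling scheme left open.

> **Algorithm 1: particle filter with $N\ge2$ particles**
>
> Draw $\bar x_0^{1:N}$ independently from $\mu$. Set $w_0^k=1/N$ and $Z_0^N=1$. For $t=1,\dots,T$:
>
> 1. Draw offspring counts $o^{1:N}$ with sum $N$ and conditional means $Nw_{t-1}^{1:N}$.
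> 2. Extend $o^i$ copies of each path $\bar x_{t-1}^i$ independently by $f_t$, giving paths $\bar x_t^{1:N}$.
> 3. Set normalised weights $w_t^k\propto g_t(\bar x_t^k)$, and $Z_t^N=Z_{t-1}^N\,N^{-1}\sum_k g_t(\bar x_t^k)$.

The filter returns $\pi_t^N=\sum_kw_t^k\delta_{\bar x_t^k}$ and the unbiased estimator $\gamma_t^N=Z_t^N\pi_t^N$ of $\gamma_t$. The current particles and their ancestors form the ancestry tree, which has a trunk common to all paths and a branching crown. The number $n_T$ of its nodes is the memory cost of keeping the paths. This cost arises in particle MCMC and SMC² (Andrieu et al. 2010; Chopin et al. 2013). In non-Markovian models, including language models, the paths are needed even to run the filter (Jacob et al. 2016; Lew et al. 2023).

Jacob, Murray and Rubenthaler (2015) give a data structure for this tree. They state that $\mathbb E[n_T]\le T+CN\log N$ for multinomial resampling when the likelihood is bounded above and below, with $C$ depending on those bounds. They conjecture that this dependence is unnecessary, equal weights being the worst case. They also ask about other schemes, noting that systematic resampling can keep every node.

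Later work shows that the genealogy of a fixed number of particles converges to Kingman's coalescent, under conditions verified for strongly mixing models. See Koskela et al. (2020) and Brown et al. (2021), with the correction by Koskela et al. (2024) following Rubenthaler (2023). We know of no earlier scheme with a model-free storage bound of this order at the multinomial variance, and of no matching lower bound.

This article provides both. The second moments of $\gamma_T^N$ depend on the resampling scheme only through the first two moments of the offspring counts. The rest of their law is free, and we choose it so that whole subtrees die often. Our upper bounds concern this new scheme, not multinomial resampling itself.

Section 2 describes the scheme. Section 3 states the results and proves the main upper and lower bounds. The remaining proofs are in the appendices.

## 2 Algorithms

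### 2.1 Proposed scheme

An *$s$-clade* at time $t$ is the set of current particles descending from one node of generation $t-s$. We maintain a binary tree $B$ whose leaves are the current particles and whose $N-1$ internal vertices carry integer *ages*. Initially $B$ is any binary tree, with all ages zero. After each resampling step:

- every age is increased by one;
- leaf $i$ is replaced by a balanced binary tree on its $o^i$ children, with internal vertices of age zero;
- empty subtrees are removed, and vertices with one child are contracted.

By induction, ages do not decrease towards the root. The $s$-clades are the leaf sets of the maximal subtrees with no vertex of age $s$ or more, and we identify each with the top vertex of its subtree.

Let $W_v$ be the total weight of the leaves under a vertex $v$. Of two siblings, the one with smaller weight is *light* and the other is *heavy*, ties being broken by position.

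Multinomial resampling can be performed by giving $N$ offspring to the root and splitting them binomially at each vertex. We replace the binomial law by the following one. For an integer $n\ge1$, $p\in(0,1)$ and $\rho\ge1$, put
$$z=np+\min(\rho,n)(1-p)\in[1,n],\qquad k=\lfloor z\rfloor,\qquad\theta=z-k.$$
The law $\mathcal S(n,p,\rho)$ is given by
$$\mathbb P(X=k)=\frac{np(1-\theta)}{k},\qquad \mathbb P(X=k+1)=\frac{np\,\theta}{k+1},\tag{1}$$
with the remaining mass at zero.

**Lemma 1.** *For $p\le1/2$, $\mathcal S(n,p,\rho)$ is a probability law on $\{0,\dots,n\}$ with mean $np$ and variance $\min(\rho,n)\,np(1-p)$. Moreover*
$$\mathbb P(X=0)\ge\frac{1-p}{np/\rho+2}.$$

The proof is in Appendix A. For example, $\mathcal S(100,1/2,1)$ puts masses $1/102$, $1/2$ and $25/51$ on $0$, $50$ and $51$. It has the mean and variance of the binomial law, whose mass at zero is $2^{-100}$.

> **Algorithm 2: clade resampling**
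>
> The parameters are $1=\rho_0\le\rho_1\le\cdots$. The default is $\rho_s\equiv1$.
>
> 1. Compute the weights $W_v$ from the leaves upwards. Set $o_{\rm root}=N$.
> 2. Visit the internal vertices from the root downwards. At a vertex $v$ of age $s$, with light child $v'$ and heavy child $v''$, put $p_v=W_{v'}/W_v$. Draw $o_{v'}\sim\mathcal S(o_v,p_v,\rho_s)$, or set $o_{v'}=0$ if $o_v=0$. Set $o_{v''}=o_v-o_{v'}$.
> 3. Return the counts at the leaves, and update $B$.

### 2.2 Remarks and variants

Algorithm 2 takes $O(N)$ operations and never reads the states. Its output can be passed to the pruning and insertion routines of Jacob et al. (2015).

Several ingredients are familiar. Crisan and Lyons (2002) allocate offspring down a binary tree, with minimal variance at each vertex. The law (1) is an integer version of the extremal law in Cantelli's inequality, and acts as a Russian roulette on subtrees. That the pair coalescence rate does not determine a genealogy is well known from multiple-merger coalescents (Pitman 1999). Ancestry trees have been used heuristically to increase diversity (Vallivaara et al. 2025), and search trees have been pruned to increase cache sharing (Hooper et al. 2025).

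*Bounds on the weights alone do not control multinomial resampling.* Let $m\ge27\log(4NT)$ divide $N$, and split the initial particles into families of size $m$. While all family sizes lie in $[2m/3,4m/3]$, give each family the same total weight, shared equally among its members. Otherwise use equal weights. All weights then lie in $[3/(4N),3/(2N)]$. By Chernoff's bound, a given family leaves the interval at a given step with probability at most $2e^{-m/27}$. All families therefore reach time $T$ with probability at least $1/2$, and
$$\mathbb E[n_T]\ge NT/(2m).$$

These weights depend on the whole population, so the example lies outside the statement of Jacob et al. (2015). Their argument, however, uses only a lower bound on the normalised weights, so it needs a further ingredient. The step in question passes from larger images of individual ancestor maps to a larger image of their composition. We do not use their bounds. Our bounds for Algorithm 2 hold for population-dependent weights as well.

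*A conditional version.* For particle Gibbs we use a symmetric variant with $\rho_s\equiv1$. At each vertex $v$, a fair coin selects a child. Its count is drawn from $\mathcal S(o_v,p,1)$, where its share $p$ of the weight may now exceed $1/2$.

Given a reference path, let $i^*$ be the particle carrying it. The conditional filter reweights the law of the counts by $o^{i^*}/(Nw^{i^*})$, and passes the next reference state to a uniformly chosen child of $i^*$. Appendix C shows that this is well defined, has linear cost and gives a valid particle Gibbs step.

## 3 Size of the ancestry tree

### 3.1 Results

Let $\mathcal F_t$ be the history of the filter up to and including the weights at time $t$. Let $K_{r,t}$ be the number of particles of generation $r$ with a descendant at time $t$, so that $K_{t,t}=N$. Put
$$n_T=\sum_{r=0}^TK_{r,T},\qquad d_T=\#\{r\le T:K_{r,T}\ge2\}.$$
Thus $d_T$ is the distance to the most recent common ancestor, when there is one. By *arbitrary weights* we mean any positive $\mathcal F_t$-measurable probability vectors $w_t$. The constant $C$ may change from line to line, and is universal unless stated otherwise.

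**Theorem 1.** *Use clade resampling with $\rho_s\equiv1$, and let $T\ge1$.*

*(i) In every model, $\gamma_T^N$ is unbiased. For all measurable $\varphi,\psi\ge0$, the expectation $\mathbb E[\gamma_T^N(\varphi)\gamma_T^N(\psi)]\in[0,\infty]$ is the same as under multinomial resampling.*

*(ii) For arbitrary weights,*
$$\mathbb E[d_T]\le4N+16\log N,\qquad \mathbb E[n_T]\le T+2N\log\min(N,T+2)+8N.$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{t\le T}n_t\le T+CN\log(NT/\delta).$$

The term $2N\log N$ is the tree length predicted by Kingman's (1982) coalescent for equal weights. Under clade resampling, no model exceeds it to leading order. The last bound allows a buffer to be allocated in advance without knowledge of the model. Part (i) concerns two moments only, and higher moments may be larger than under multinomial resampling.

For the lower bounds, a *particle approximation* is a random, finitely supported, nonnegative measure $\Gamma$ on paths. Its size $|\Gamma|$ is the number of distinct prefixes $x_{0:r}$ of the paths in its support. A *sequential algorithm* produces particle approximations $\Gamma_t$ from $y_{1:t}$ and its own random numbers, with
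$$\mathbb E[\Gamma_0]=\mu,\qquad\mathbb E[\Gamma_t\mid\text{past},y_t]=\Gamma_{t-1}Q_t.$$
This allows any unbiased resampling scheme, adaptive resampling times, guided proposals and random population sizes.

**Theorem 2.** *(i) There is a model with the following property for all $N$ and $T$. Suppose that a particle approximation $\Gamma$ is unbiased for $\gamma_T$, and that for every bounded $\varphi$ the variance of $\Gamma(\varphi)$ is at most that of the multinomial filter with $N$ particles. Then*
$$\mathbb E|\Gamma|\ge T+N\log\min(N,T+2)-N.$$

*(ii) For every $\eta\in(0,1)$ there is $T_0$ such that, whenever $N\ge T\ge T_0$, some non-Markovian model with $|g_t-1|\le\eta$ has the following property. Draw the data from the model, and let $A\ge1$. If a sequential algorithm has $\mathbb E[(\Gamma_T(1)/Z_T-1)^2]$ at most $A$ times that of the multinomial filter with $N$ particles, then*
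$$\max_{t\le T}\mathbb E|\Gamma_t|\ge(1-\eta)\frac{N\log T}{A}.$$

The logarithmic term in Theorem 1 is thus optimal in the worst case, up to a factor of two. For $T\le N$, this remains so for sequential algorithms that only estimate the likelihood. These bounds count nodes. They do not restrict the physical memory of methods that regenerate states from random seeds (Jun and Bouchard-Côté 2014).

When the model forgets its past and the aim is filtering or likelihood estimation, the logarithm can be removed.

**Assumption 1.** *The function $g_t$ depends only on $x_t$, and $f_t$ has a density $f_t(x_t\mid x_{t-1})$ with respect to a probability measure $\lambda$. For some $\kappa\in(0,1/2]$, all $f_t$ and $g_t$ take values in $[\kappa,1/\kappa]$.*

**Theorem 3.** *Let $1\le L\le N$ be an integer. Use clade resampling with $\rho_s=1$ for $s\le L$ and $\rho_s=1+\log^2(\min(s,N)/L)$ for $s>L$.*

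*(i) For arbitrary weights, $\mathbb E[n_T]\le T+2N\log L+CN$.*

*(ii) Under Assumption 1 there are $C,\alpha>0$, depending only on $\kappa$, such that*
$$\mathbb E\big[(\pi_t^N(\varphi)-\pi_t(\varphi))^2\big]\le C/N$$
*for all $t$ and all functions $\varphi$ of $x_t$ with $\|\varphi\|_\infty\le1$. The variance of $Z_T^N/Z_T$ differs from its value under multinomial resampling by at most*
$$CL^{-\alpha}\,\frac TN\,e^{CT/N}.$$

When $T=O(N)$, a large fixed $L$ therefore gives storage $T+O(N)$, with an excess variance that is an arbitrarily small multiple of $T/N$.

**Theorem 4.** *For every model and every reference path, the conditional filter of Section 2.2 satisfies $\mathbb E[n_T]\le4T+CN\log N$.*

Theorems 1, 2 and 3(i) are proved below. Theorems 3(ii) and 4 are proved in Appendices B and C.

### 3.2 From clade resampling to multinomial resampling

Condition on $\mathcal F_t$. For a function $\varphi$ on the current particles, let $\varphi_v$ be its weighted mean over the leaves under $v$. Define
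$$D_s(\varphi)=\sum_{s\text{-clades }c}W_c(\varphi_c-\varphi_{\rm root})^2,$$
with $D_s=0$ for $s>t$. This quantity is nonincreasing in $s$. Under multinomial resampling, the variance of $\sum_io^i\varphi^i$ is $ND_0(\varphi)$.

**Lemma 2.** *Under clade resampling, $\mathbb E[o^i]=Nw^i$ and*
$$\operatorname{Var}\Big(\sum_io^i\varphi^i\Big)=ND_0(\varphi)+\mathcal E(\varphi,\varphi),$$
*where $\mathcal E=(\mathcal E_{ij})$ is a positive semidefinite form satisfying*
$$\mathcal E(\varphi,\varphi)\le N\sum_{s\ge1}(\rho_s-\rho_{s-1})D_s(\varphi).$$
*Given that an $s$-clade $c$ receives $n$ offspring, $\sum_{i\in c}o^i\varphi^i$ has mean $n\varphi_c$ and variance at most $\rho_sn\|\varphi\|_\infty^2$.*

*Proof.* Lemma 1 gives $\mathbb E[o_v]=NW_v$ by induction from the root. Put $\Delta_v=\varphi_{v'}-\varphi_{v''}$. Telescoping over the internal vertices gives
$$\sum_io^i\varphi^i-N\varphi_{\rm root}=\sum_v(o_{v'}-p_vo_v)\Delta_v.$$
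The terms are martingale differences in the order of visit. The variance is therefore
$$\sum_v\mathbb E\big[o_v\min(\rho_{{\rm age}(v)},o_v)\big]\,p_v(1-p_v)\Delta_v^2,$$
and each expectation lies between $NW_v$ and $\rho_{{\rm age}(v)}NW_v$. Also
$$W_vp_v(1-p_v)\Delta_v^2=W_{v'}\varphi_{v'}^2+W_{v''}\varphi_{v''}^2-W_v\varphi_v^2.$$
Summing this identity over the vertices of age at least $s$ gives $D_s(\varphi)$. Hence the excess variance lies between $0$ and $N\sum_s(\rho_s-1)(D_s-D_{s+1})$, and summation by parts gives the bound. The same calculation on the subtree under $c$ proves the last claim. ∎

For $F\ge0$ defined on pairs of paths, put
$$\mathcal L_tF(x,x')=\Big(1-\frac1N\Big)Q_t^{\otimes2}F(x,x')+\frac1N\int Q_t(x,dz)\,g_t(z)F(z,z).$$
By Lemma 2, the expected number of ordered pairs of distinct children with parents $i$ and $j$ is $N(N-1)w^iw^j+\mathcal E_{ij}$. Separating these pairs from the diagonal gives
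$$\mathbb E\big[(\gamma_t^N)^{\otimes2}(F)\mid\mathcal F_{t-1}\big]=(\gamma_{t-1}^N)^{\otimes2}(\mathcal L_tF)+\frac{(Z_{t-1}^N)^2}{N^2}\sum_{i,j}\mathcal E_{ij}\,Q_t^{\otimes2}F(\bar x_{t-1}^i,\bar x_{t-1}^j).\tag{2}$$
We have $\mathcal E=0$ both for multinomial resampling and for $\rho_s\equiv1$. The second moments of the two filters thus obey the same linear recursion from the same initial value. Unbiasedness follows from $\mathbb E[o^i]=Nw^i$. This proves Theorem 1(i).

Iterating (2) with $\mathcal E=0$ gives the representation of Cérou et al. (2011), which we need later:
$$\mathbb E\big[(\gamma_T^N)^{\otimes2}(F)\big]=\mathbb E\Big[F(\xi_T,\xi_T')\prod_{t=1}^Tg_t(\xi_t)g_t(\xi_t')\Big].\tag{3}$$
Here $I_0,\dots,I_T$ are independent Bernoulli variables of mean $1/N$, and the path $\xi_t$ grows according to the prior. If $I_t=1$ then $\xi_t'=\xi_t$. Otherwise $\xi_t'$ extends $\xi_{t-1}'$ by an independent prior draw, which comes from $\mu$ when $t=0$.

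### 3.3 Loss of ancestors in one step

The next lemma is the central estimate. It holds whatever the weights and the shape of the tree.

**Lemma 3.** *Suppose that a vertex is the union of $K$ $s$-clades and receives $n$ offspring. The expected number of these clades that receive no offspring is at least*
$$\frac{K(K-1)}{2(n/\rho_s+4K)}.$$

*Proof.* We use induction on $K$. The cases $K=1$ and $n=0$ are immediate. Otherwise the vertex has age at least $s$. Let its light and heavy children contain $a$ and $b$ clades, so that $a+b=K$. Let $p\le1/2$ be the light child's share of the weight and $X$ its count. Put
$$\nu=n/\rho_s,\qquad x=p\nu+4a,\qquad y=(1-p)\nu+4b,\qquad S=x+y.$$
By Lemma 1, $q=\mathbb P(X=0)\ge(1-p)/(p\nu+2)$.

The asserted bound is convex in $n$. By induction and Jensen's inequality, the heavy child loses at least $b(b-1)/(2y)$ clades on average. The light child loses all $a$ clades when $X=0$, and $\mathbb E[X\mid X>0]=np/(1-q)$. Its expected loss is therefore at least
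$$qa+\frac{(1-q)^2a(a-1)}{2(p\nu+4a(1-q))}\ \ge\ qa+(1-2q)\frac{a(a-1)}{2x}\ =\ \frac{a(a+G)}{2x},$$
where $G=2q(x-a+1)-1$. Since $x-a+1\ge p\nu+2+2a$ and $p\nu+2\le S/2$,
$$G\ge1-2p+4a/S\ge0.\tag{4}$$

Put $\omega=x/S$ and $e=a-K\omega$. Direct expansion gives
$$S\Big(\frac{a(a+G)}x+\frac{b(b-1)}y\Big)=K(K-1)+\frac{e(e+\omega)+aG(1-\omega)}{\omega(1-\omega)}.$$
It remains to show that the last numerator is nonnegative. This is clear unless $-\omega<e<0$, that is,
$$\frac aK<\omega<\frac a{K-1}.$$
Assume this. As $\omega$ is a weighted average of $p$ and $a/K$, we have $\omega\le p\le1/2$, and hence $K-1\ge2a$. It follows that
$$-e(e+\omega)\le\omega\big(a-(K-1)\omega\big)\le a\omega(1-2\omega).$$
Furthermore,
$$1-2\omega=\frac{y-x}S\le1-2p+\frac{4(b-1)}S,\qquad\frac\omega{1-\omega}\le\min\Big(1,\frac a{b-1}\Big).$$
Multiplying these inequalities and using (4) gives $\omega(1-2\omega)\le G(1-\omega)$, as required. ∎

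### 3.4 Distance to the common ancestor and number of nodes

Lemma 3 at the root gives
$$\mathbb E[K_{r,r+s+1}\mid\mathcal F_{r+s}]\le h_s(K_{r,r+s}),\qquad h_s(u)=u-\frac{u(u-1)}{2(N/\rho_s+4u)}.$$
The function $h_s$ is increasing and concave on $[1,\infty)$, and $h_s(1)=1$. Define $u_0=N$ and $u_{s+1}=h_s(u_s)$. Jensen's inequality yields
$$\mathbb E[K_{r,r+s}\mid\mathcal F_r]\le u_s.$$
The recursion can be written as
$$u_s-1=2\Big(\frac N{\rho_s}+4u_s\Big)\frac{u_s-u_{s+1}}{u_s}.\tag{5}$$
Summing (5) gives, for $i<j$,
$$\sum_{s=i}^{j-1}(u_s-1)\le2N\log\frac{u_i}{u_j}+8(u_i-u_j).\tag{6}$$
Equation (5) also gives
$$\frac1{u_{s+1}-1}-\frac1{u_s-1}\ge\frac1{2(N/\rho_s+4u_s)}\ge\frac1{10N},\qquad\text{so that}\qquad u_s-1\le\frac{10N}s.\tag{7}$$
Finally, if $\rho_0=\dots=\rho_{s-1}=1$, induction using $h_j(u)\ge u-u^2/(2N)$ shows that $u_s\ge N/(s+1)$.

*Proof of Theorem 1(ii).* We have
$$\mathbb E[n_T]\le T+1+\sum_{s=0}^T(u_s-1),\qquad u_{T+1}\ge\max\Big(1,\frac N{T+2}\Big).$$
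The bound on $\mathbb E[n_T]$ follows from (6). By (5),
$$\mathbb E[d_T]\le\sum_s\min(1,u_s-1)\le\sum_s\frac{2(u_s-1)}{u_s}=\sum_s\Big(\frac{4N}{u_s^2}+\frac{16}{u_s}\Big)(u_s-u_{s+1})\le4N+16\log N.$$

For the tail bound, note that $K_{r,t}\le K_{r',t'}$ whenever $r\le r'\le t'\le t$. Associate with a window $[r,r+s]$ the variable
$$\zeta=\frac{s(K_{r,r+s}-1)}{40N}.$$
For $1\le j\le s$, the window contains $j$ consecutive blocks of length $\lfloor s/j\rfloor\ge s/(2j)$. If $\zeta>j$, every block has $K-1>40Nj/s$. By (7) and Markov's inequality, each of these events has conditional probability at most $1/2$ given the past. Hence $\mathbb P(\zeta>j\mid\mathcal F_r)\le2^{-j}$, which also holds trivially for $j>s$.

It follows that $\mathbb E[e^{\zeta/2}\mid\mathcal F_r]\le C$. Since $\mathbb P(\zeta>0\mid\mathcal F_r)\le10N/s$, the Cauchy–Schwarz inequality gives
$$\mathbb E[e^{\zeta/4}\mid\mathcal F_r]\le1+C\min\big(1,\sqrt{N/s}\big).$$
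For $2^{i+1}\le t$, let $\zeta_i$ belong to the window $[t-2^{i+1},t-2^i]$. This window controls $K_{t-s,t}$ for $2^{i+1}\le s<2^{i+2}$, so
$$n_t\le t+2N+80N\sum_i\zeta_i.$$
The windows are consecutive, and successive conditioning gives $\mathbb E\exp(\sum_i\zeta_i/4)\le N^C$. Markov's inequality and a union bound over $t$ complete the proof. ∎

*Proof of Theorem 3(i).* We bound $\sum_s(u_s-1)$ in three ranges. By (6), the terms with $s<L$ contribute at most $2N\log(L+1)+8N$. Since $u_N\le11$, the terms with $s\ge N$ contribute at most $CN$.

For $1\le j\le N$ we have $\rho_j\le j$, so $u_j\le11N/\rho_j$. The last inequality also holds for $j=0$. The first inequality in (7) now gives, for $1\le s\le N$,
$$u_s-1\le\frac{90N}{\sum_{j<s}\rho_j}\le\frac{180N}{s\,\rho_{\lfloor s/2\rfloor}}.$$
The terms with $2^iL\le s<\min(2^{i+1}L,N)$ therefore contribute at most $CN/(1+i)^2$, which is summable in $i$. ∎

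### 3.5 Lower bounds

We use one inequality twice. If a random nonnegative measure has at most $K$ atoms, with masses $W(z)$ and expected total mass one, the Cauchy–Schwarz inequality gives
$$\mathbb E[K]\;\mathbb E\Big[\sum_zW(z)^2\Big]\ge1.\tag{8}$$

*Proof of Theorem 2(i).* Let the states be independent and uniform on $[0,1)$, and let $g_t\equiv1$. Fix $s\le T$, and put $\varphi_k=\exp(2\pi\mathrm ikx_{T-s})$ for $k\ge1$. By (3), the multinomial filter has
$$\mathbb E|\gamma_T^N(\varphi_k)|^2=1-(1-1/N)^{s+1}\le(s+1)/N.$$
By assumption, applied to real and imaginary parts, $\Gamma$ obeys the same bound.

Let $W(z)=\Gamma\{x_{T-s}=z\}$. The Cesàro means of $|\Gamma(\varphi_k)|^2$ over $k$ converge to $\sum_zW(z)^2$. By Fatou's lemma and (8), the expected number of prefixes ending at time $T-s$ is at least
$$\frac1{1-(1-1/N)^{s+1}}\ge\max\Big(1,\frac N{s+1}\Big).$$
Summing over $s=0,\dots,T$ proves the claim. ∎

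*Proof of Theorem 2(ii).* Each observation will test an old state, at a lag that is not known in advance.

**The model.** Put $\varepsilon=1/\log T$, $c=(\sum_{s\ge1}s^{-2})^{-1}$ and $H_t=\sum_{s\le t}1/s$. A state is a vector $x_t=(x_t(1),\dots,x_t(T))$. All components at all times are independent and uniform on $\{0,1\}^D$, with $D$ chosen below.

An observation is a triple $(s,k,\sigma)$. Under a reference law its entries are independent: $s\ge1$ has probability $c/s^2$, $k$ is uniform on $\{0,1\}^D\setminus\{0\}$, and $\sigma$ is a uniform sign. With $\chi_k(z)=(-1)^{k\cdot z}$, the likelihood relative to this law is
$$g_t=1+\varepsilon\sigma\chi_k(x_{t-s}(s))\quad\text{if }s\le t,\qquad g_t=1\quad\text{otherwise}.$$
The component $x_r(s)$ can be tested only at time $r+s$. The factors $g_t$ are therefore independent under the prior, with mean one. So $Z_t=1$ for all data, and the observations are independent draws from the reference law.

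**Any sequential algorithm.** Put $m_t=\mathbb E[\Gamma_t(1)^2]$ and $M=\max_t\mathbb E|\Gamma_t|$, averaging also over the data. Let $W_s(z)=\Gamma_{t-1}\{x_{t-s}(s)=z\}$. Jensen's inequality, followed by averaging over $y_t$, gives
$$m_t\ge m_{t-1}+\varepsilon^2\sum_{s\le t}\frac c{s^2}\,\mathbb E\Big[\frac1{2^D-1}\sum_{k\ne0}\Big(\sum_zW_s(z)\chi_k(z)\Big)^2\Big].$$
In particular, $m_t$ is nondecreasing. By Parseval's identity, the expression in brackets is at least $\sum_zW_s(z)^2-2^{-D}\Gamma_{t-1}(1)^2$.

Let $K_s$ count the prefixes of $\Gamma_{t-1}$ ending at time $t-s$. Since $\sum_s\mathbb E[K_s]\le M$, the Cauchy–Schwarz inequality gives
$$\sum_{s\le t}\frac1{s^2\,\mathbb E[K_s]}\ge\frac{H_t^2}M.$$
Apply (8), sum over $t$, and use $m_0\ge1$:
$$m_T-1+\varepsilon^2T2^{-D}m_T\ \ge\ \frac{c\varepsilon^2}M\sum_{t=1}^TH_t^2.\tag{9}$$

**The multinomial filter.** In (3), the law of the pair of paths does not depend on the data. Averaged over $y_t$, the $t$-th factor is at most
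$$1+\varepsilon^2\sum_{s\le t}\frac c{s^2}\,\mathbf 1\{\xi_t\text{ and }\xi_t'\text{ agree in the component }x_{t-s}(s)\}.$$
Outside an event of probability at most $T(T+1)2^{-D}$, agreement requires $I_j=1$ for some $j\in[t-s,t]$. The product of the averaged factors is then at most $\exp(\vartheta\sum_jI_j)$, where
$$\vartheta=\varepsilon^2\sum_{s\le T}\frac{c(s+1)}{s^2}=(1+o(1))\,c\varepsilon^2\log T\longrightarrow0.$$
The product never exceeds $2^T$. The mean squared error $V$ of the multinomial filter thus satisfies
$$V\le\exp\Big(\frac{(T+1)(e^\vartheta-1)}N\Big)-1+T(T+1)2^{T-D}.$$
Choose $D$ so that the last term is at most $1/N$. For $N\ge T$ we obtain
$$V\le(1+o(1))\,c\varepsilon^2\frac{T\log T}N.$$

**Comparison.** Suppose that $m_T-1\le AV$. Then $m_T\le2A$ for large $T$, and the left side of (9) is at most $(1+o(1))Ac\varepsilon^2T\log T/N$. Since $\sum_tH_t^2\sim T\log^2T$, we obtain $M\ge(1-o(1))N\log T/A$. All the $o(1)$ terms vanish as $T\to\infty$, uniformly in $N\ge T$ and $A\ge1$. ∎

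## 4 Conclusion

Resampling along the ancestry tree bounds the expected path storage by $T+2N\log N+8N$ in every model, without changing the variance of any unnormalised estimator. The logarithm is necessary in the worst case. It can be removed for filtering and likelihood estimation under strong mixing.

We have not closed the factor of two between the upper and lower bounds. We have also not studied the mixing rate of the resulting particle Gibbs sampler, or the performance of the scheme in simulations.

## A Proof of Lemma 1

Write $m=np$. From (1), $\mathbb E[X]=m$ and $\mathbb E[X^2]=mz$, which gives the variance. The value $k+1$ has positive mass only if $\theta>0$, and then $k+1\le n$. Since $(k+\theta)(k+1-\theta)=k(k+1)+\theta(1-\theta)$, the remaining mass $q$ satisfies
$$zq=z-m-\frac{m\theta(1-\theta)}{k(k+1)}.\tag{10}$$

If $n\le\rho$, then $z=n$ and $q=1-p$, which proves the claim. Otherwise $z-m=\rho(1-p)\ge1/2$, so $m\le k+1/2$. Then (10) gives
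$$z\Big(q-\frac{\rho(1-p)}{m+2\rho}\Big)=\frac{\rho^2(1-p^2)}{m+2\rho}-\frac{m\theta(1-\theta)}{k(k+1)}\ge\frac3{4(m+2)}-\frac m{4k(k+1)}.$$
This is nonnegative because $m(m+2)\le(k+\frac12)(k+\frac52)\le3k(k+1)$. ∎

## B Proof of Theorem 3(ii)

Constants here depend only on $\kappa$. Write $Q_{j,t}=Q_{j+1}\cdots Q_t$, acting on functions of the current state, and put $\beta=1-\kappa^2$. We use the standard bounds
$$\sup Q_{j,t}1\le\kappa^{-2}\inf Q_{j,t}1,\qquad\operatorname{osc}\Big(\frac{Q_{j,t}\varphi}{Q_{j,t}1}\Big)\le\beta^{t-j}\operatorname{osc}(\varphi)\tag{11}$$
(Del Moral 2004, Chapter 4). The first follows from the bounds on $f_{j+1}$. For the second, the normalised operator is a product of Markov kernels, each dominating $\kappa^2$ times a fixed probability measure.

Write $D_{s,t}$ and $\mathcal E_t$ for the quantities of Lemma 2 at time $t$. We first show that old clades look alike.

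**Lemma 4.** *There is $\alpha\in(0,1/4]$ such that, for $1\le\tau\le\min(t,N)$ and every function $\varphi$ of the current state with $\|\varphi\|_\infty\le1$,*
$$\mathbb E[D_{\tau,t}(\varphi)\mid\mathcal F_{t-\tau}]\le C\tau^{-2\alpha}.$$

*Proof.* Put $r=t-\tau$ and $\ell=\lfloor\log\tau/(8\log(1/\kappa))\rfloor\le\tau/2$. Let $c$ range over the particles of generation $r$ with descendants at time $t-\ell$. For $t-\ell\le j\le t$, let $\Gamma_j^c$ be the part of $\gamma_j^N/Z_{t-\ell}^N$ carried by the descendants of $c$. Define
$$b_c=\frac{\Gamma_{t-\ell}^c(Q_{t-\ell,t}\varphi)}{\Gamma_{t-\ell}^c(Q_{t-\ell,t}1)},\qquad M_j^c=\Gamma_j^c\big(Q_{j,t}(\varphi-b_c)\big),$$
so that $M_{t-\ell}^c=0$. By (11), all the $b_c$ lie in an interval of length $2\beta^\ell$. Also $Z_t^N/Z_{t-\ell}^N\ge\kappa^\ell$. Therefore
$$D_{\tau,t}(\varphi)\le2\beta^{2\ell}+2\sum_cW_c(\varphi_c-b_c)^2\le2\beta^{2\ell}+4\kappa^{-\ell}\sum_c|M_t^c|.$$

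Suppose that the descendants of $c$ at time $j$ have weight $W>0$, and let $o_c$ be their number of offspring. Condition on $\mathcal F_j$ and $o_c$. By Lemma 2 and the independence of the transitions, $M_{j+1}^c$ has mean $o_cM_j^c/(NW)$ and variance at most $8\kappa^{-2\ell}\rho_\tau o_c/N^2$. Since $\mathbb E[o_c\mid\mathcal F_j]=NW$,
$$\mathbb E\big[|M_{j+1}^c|\mid\mathcal F_j\big]\le|M_j^c|+3\kappa^{-\ell}\sqrt{\rho_\tau}\;\mathbb E[\sqrt{o_c}\mid\mathcal F_j]/N.$$
This is trivial if the family is extinct.

Now $\sum_c\sqrt{o_c}\le\sqrt{NK_{r,t-\ell}}$, and (7) gives $\mathbb E[K_{r,t-\ell}\mid\mathcal F_r]\le21N/\tau$. Summing over $c$ and $j$,
$$\mathbb E[D_{\tau,t}(\varphi)\mid\mathcal F_r]\le2\beta^{2\ell}+12\,\ell\,\kappa^{-2\ell}\sqrt{21\rho_\tau/\tau}.$$
The first term decays as a power of $\tau$. So does the second, because $\kappa^{-2\ell}\le\tau^{1/4}$ and $\rho_\tau\le1+\log^2\tau$. ∎

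**Excess variance of one step.** Put $m_t=\mathbb E[(Z_t^N/Z_t)^2]$, and let $\|\varphi\|_\infty\le1$. For $1\le s\le\min(t,N)$, take $\tau=\lceil\sqrt s\rceil$ and $r=t-\tau$. Since $D_{s,t}\le D_{\tau,t}$, Lemma 4 gives $\mathbb E[D_{s,t}\mid\mathcal F_r]\le Cs^{-\alpha}$.

The martingale $Y_j=\gamma_j^N(Q_{j,t}1)$ ends at $Y_t=Z_t^N$. By (11) and Lemma 2,
$$Y_r\le\kappa^{-2}Z_r^NZ_t/Z_r,\qquad\operatorname{Var}(Y_{j+1}\mid\mathcal F_j)\le C\rho_NY_j^2/N.$$
As $\tau\rho_N/N\le CN^{-1/4}\le Cs^{-\alpha}$, it follows that $\mathbb E[(Y_t-Y_r)^2\mid\mathcal F_r]\le Cs^{-\alpha}Y_r^2$. Since $D_{s,t}\le1$, we have $Y_t^2D_{s,t}\le2Y_r^2D_{s,t}+2(Y_t-Y_r)^2$, and so
$$\mathbb E[(Z_t^N)^2D_{s,t}]\le Cs^{-\alpha}Z_t^2m_r.$$
The increments of $\rho_s$ vanish unless $L<s\le N$, and
$$\sum_s(\rho_s-\rho_{s-1})s^{-\alpha}\le\int_L^\infty2\log(x/L)\,x^{-1-\alpha}\,dx=2L^{-\alpha}/\alpha^2.$$
Lemma 2 therefore yields
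$$\mathbb E[\mathcal E_t(\varphi,\varphi)]\le CN,\qquad\mathbb E[(Z_t^N)^2\mathcal E_t(\varphi,\varphi)]\le CNL^{-\alpha}Z_t^2\max_{r\le t}m_r.\tag{12}$$

**Filtering error.** Let $\eta_j$ be the unweighted empirical law of the states at time $j$. Let $\bar\eta_j=\mathbb E[\eta_j\mid\mathcal F_{j-1}]$, with $\bar\eta_0=\mu$. By (12), every fixed bounded $\psi$ satisfies
$$\mathbb E[(\eta_j(\psi)-\bar\eta_j(\psi))^2]\le C\|\psi\|_\infty^2/N.$$
With $g_0=1$, put
$$R_j=g_jQ_{j,t}1,\qquad P_j=\frac{Q_{j,t}\varphi}{Q_{j,t}1},\qquad\Psi_j(\eta)=\frac{\eta(R_jP_j)}{\eta(R_j)}.$$
Since $\Psi_j(\bar\eta_j)=\Psi_{j-1}(\eta_{j-1})$,
$$\pi_t^N(\varphi)-\pi_t(\varphi)=\sum_{j=0}^t\big(\Psi_j(\eta_j)-\Psi_j(\bar\eta_j)\big).$$
Rescaling $R_j$ and subtracting a constant from $P_j$ leave the $j$-th term unchanged. By (11) we may thus assume that $\kappa^4\le R_j\le1$ and $\|P_j\|_\infty\le\beta^{t-j}$. The term is then bounded in absolute value by
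$$\kappa^{-4}\Big(|(\eta_j-\bar\eta_j)(R_jP_j)|+\beta^{t-j}|(\eta_j-\bar\eta_j)(R_j)|\Big).$$
Its $L^2$ norm is at most $C\beta^{t-j}/\sqrt N$. Summing over $j$ proves the first claim.

**Likelihood.** Put $F_T=1$, $F_{t-1}=\mathcal L_tF_t$ and $v_t=Q_{t,T}1$. The function $v_{t-1}$ is an average of $g_tv_t$, whose supremum is at most $\kappa^{-4}$ times its infimum. By backward induction,
$$0\le F_t\le(1+\kappa^{-8}/N)^{T-t}\,v_t\otimes v_t\le Ce^{C(T-t)/N}(Z_T/Z_t)^2.$$
Write $Q_t^{\otimes2}F_t$ as an integral against $\lambda\otimes\lambda$. Since $\mathcal E_{t-1}$ is positive semidefinite, the double sum in (2) with $F=F_t$ is bounded in absolute value by
$$\kappa^{-2}\|F_t\|_\infty\int\mathcal E_{t-1}\big(f_t(z\mid\cdot),f_t(z\mid\cdot)\big)\,\lambda(dz).$$
Let $m_T^{\rm mult}$ be the value of $m_T$ under multinomial resampling. Iterating (2) and applying (12) gives
$$|m_T-m_T^{\rm mult}|\le\frac{CL^{-\alpha}}N\sum_{t<T}e^{C(T-t)/N}\max_{r\le t}m_r.$$
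The bound on $F_0$ gives $m_T^{\rm mult}\le Ce^{CT/N}$. The discrete Gronwall inequality then gives $m_T\le Ce^{CT/N}$ for all $T$, with a larger $C$. Substituting this into the last display proves the second claim. ∎

## C Proof of Theorem 4

**Construction.** For $\rho=1$ we have $z=1+(n-1)p$. Let $Y$ be binomial with parameters $n-1$ and $p$. Jensen's inequality for the piecewise linear interpolation of $j\mapsto1/j$ gives
$$\frac{1-\theta}k+\frac\theta{k+1}\le\mathbb E\Big[\frac1{1+Y}\Big]\le\frac1{np}.$$
So (1) defines a probability law for every $p\in(0,1)$. The symmetric splits have the binomial mean and variance, so Lemma 2 holds with $\mathcal E=0$.

Along a lineage with indices $b_{0:T}$,
$$Z_T^Nw_T^{b_T}=\frac1N\prod_{t=1}^T\frac{g_t(\bar x_t^{b_t})}{Nw_{t-1}^{b_{t-1}}}.$$
Weight the law of the particle system and lineage by this quantity, and write each factor $1/(Nw)$ as $(o/(Nw))\cdot(1/o)$. The selected path then has law $\pi_T$. Given that path, the system is the conditional filter of Section 2.2, with a uniform initial reference index. As in Andrieu et al. (2010), running this filter and drawing a path from $\pi_T^N$ leaves $\pi_T$ invariant.

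Call the path in $B$ from the root to $i^*$ the *spine*. The reweighting factorises along it. At a spine vertex with $n$ offspring, let the off-spine child have share $p$ and count $X$. The law of $X$ is reweighted by $(n-X)/(n(1-p))$. All other splits are unchanged, so the cost remains linear.

Write $\mathbb P^*$ for the reweighted law. By Lemma 2,
$$\mathbb E^*[o_v]=(N-1)W_v+\mathbf 1\{v\text{ is on the spine}\}.\tag{13}$$

**Loss of ancestors.** Suppose that there are $K$ $s$-clades. From each clade not containing $i^*$, move upwards as long as the current vertex is heavy and its parent is off the spine. The final vertex $v$ is off the spine, and is either light or a heavy child of a spine vertex. Distinct clades give distinct vertices, since descending through heavy children recovers the clade. The clade dies if $o_v=0$. Let $\bar v$ be the parent of $v$, and put $p=W_v/W_{\bar v}$.

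If $v$ is light, reweighting can only increase the mass at zero. Lemma 1, Jensen's inequality and (13) give
$$\mathbb P^*(o_v=0)\ge\mathbb E^*\Big[\frac1{4(po_{\bar v}+2)}\Big]\ge\frac1{4(NW_v+3)}.$$

Next let $v$ be heavy, and suppose that its sibling has weight at least $2/N$. Under $\mathbb P^*$, the count $n=o_{\bar v}$ is size-biased, so $\mathbb P^*(n<NW_{\bar v}/2)\le1/2$. With (13) and Markov's inequality, this shows that
$$NW_{\bar v}/2\le n\le4(NW_{\bar v}+1)$$
with probability at least $1/4$. On this event $n(1-p)\ge1$. Since $k\ge n/2$, equation (10) gives
$$zq\ge1-p-\frac1{2n}\ge\frac{1-p}2.$$
The conditional probability that $o_v=0$ is thus at least $q/(2(1-p))\ge1/(4n)$. As $W_{\bar v}\le2W_v$, we obtain
$$\mathbb P^*(o_v=0)\ge\frac1{128(NW_v+1)}.\tag{14}$$

By (13), inequality (14) also holds whenever $NW_v\le1/2$. The weight of the spine at least halves each time a heavy child leaves it. At most three heavy vertices can therefore have both $NW_v>1/2$ and a sibling of weight below $2/N$. So (14) holds for at least $J=\max(K-4,0)$ of the clades.

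For $x>0$, at most $1/x$ light vertices have weight at least $x$. Indeed, the vertices of weight at least $x$ form a tree with at most $1/x$ leaves, and these light vertices correspond to its branch points. The same count holds for heavy children leaving the spine, since the $j$-th has weight at most $2^{1-j}\le1/j$. If $J\ge1$, at least half of the $J$ vertices therefore have weight below $4/J$. By (14), the expected loss among the $J$ clades is at least $J^2/(1280N)$.

**Summation.** Put $U=J+1$, and let $U'$ be its value after the step. Since $J^2\ge J(J+1)/2$,
$$\mathbb E^*[U']\le U-\frac{U(U-1)}{2560N}.$$
The right side is increasing and concave on $[1,N]$. As in Section 3.4, the expectation of $U$ after $s$ steps is bounded by the iterates $u_s$ of this map started from $N$. They satisfy
$$\sum_s(u_s-1)=2560N\sum_s\frac{u_s-u_{s+1}}{u_s}\le2560N\log N.$$
Since $K\le4+(U-1)$, we conclude that $\mathbb E[n_T]\le4(T+1)+2560N\log N$. ∎
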